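# Constant-factor approximation of monotone MSO demand problems in graphs of bounded treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Multicut problem, a set of edges of minimum weight has to satisfy the same condition, disconnection, for every pair in a list of demands. For any condition expressible in monadic second-order logic (MSO), Courcelle's theorem solves such a problem exactly when $tw(G+H)$ is bounded, where $G$ is the input graph and $H$ is the demand graph. When only $tw(G)$ is bounded, Multicut is already **APX**-hard. We prove that, for monotone conditions, an unrestricted demand graph costs only a constant factor. More precisely, for every fixed monotone MSO condition on a fixed number of terminals, the problem has a deterministic approximation algorithm that is FPT w.r.t. $tw(G)$, and whose ratio depends only on the condition and on $tw(G)$. In graphs of bounded treewidth, this gives constant ratios for directed Multicut, Directed Steiner Forest, and directed survivable network design with bounded requirements. For the partial and generalized versions, we obtain the ratio $O(1/\epsilon)$ if the profit left unsatisfied may exceed its allowance by a factor $1+\epsilon$. Some relaxation is necessary: under the Exponential Time Hypothesis, directed Partial Multicut has no polylogarithmic approximation, even if $tw(G)=2$.

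*Keywords:* multicut, partial multicut, monadic second-order logic, approximation algorithms, graphs of bounded treewidth

## 1. Introduction

Many network problems have two inputs of a different nature: a physical network $G$, which is often sparse and well structured, and a list $S$ of demands, which need not have any structure. In the Multicut problem (MC), each demand is a pair of terminals that must be disconnected by removing edges. In the Directed Steiner Forest problem (DSF), each demand is a pair that must be joined by a directed path of bought arcs. In both cases, the total weight of the chosen edges is to be minimized, and the pairs form the *demand graph* $H$.

Gottlob and Lee [21] showed that MC is FPT w.r.t. $tw(G+H)$, by means of the optimization version [2] of Courcelle's theorem [12]. The argument works for every MSO condition on pairs, but the demands must be part of the decomposed structure. Bentz and Le Bodic [5] extended this tractability result to the Partial Multicut problem (PMC), where only a prescribed number of pairs must be disconnected. They also gave a polynomial-time algorithm for bounded $tw(G+\bar H)$, and studied a generalized version with profits. Some joint restriction is needed for such exact results: MC is **APX**-hard in stars [19], and even when $tw(G)=tw(H)=1$ [5]. In this paper, we ask what remains of the logical approach when $tw(G)$ is bounded and the demands are arbitrary.

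Formally, let $G=(V,E)$ be a graph or a digraph, possibly with labels from a fixed finite set. Let $U=V\cup E$ be its set of *elements*, and let $n=|U|\geq 2$. Fix an MSO formula $\varphi(X,y_1,\dots,y_d)$, with $d\geq 1$, which may quantify over vertices, edges, and sets of these. A set $X\subseteq U$ *satisfies* a tuple $s\in U^d$ if $\varphi(X,s)$ holds in $G$. The formula is *monotone* if, in the input graph, every superset of a set satisfying $s$ also satisfies $s$.

In the Demand Cover problem DC($\varphi$), we are given $G$, weights $w:U\to\mathbb{Z}_{\geq 0}$ and an arbitrary list $S\subseteq U^d$. We look for a set of minimum weight that satisfies every tuple of $S$. In its generalized partial version GPDC($\varphi$), we are also given profits $p:S\to\mathbb{Z}_{\geq 0}$ and a target $P$, and only tuples of total profit at least $P$ have to be satisfied. All instances are assumed to be feasible.

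Our main result (Theorem 9) is the following.

> For every monotone $\varphi$ and every $k$, there is a constant $C=C(\varphi,k)$ such that DC($\varphi$) has a deterministic $C$-approximation algorithm in graphs of treewidth at most $k$. Its running time is $f(\varphi,k)$ times a polynomial of fixed degree in the input size.

Earlier results with arbitrary demands concern individual problems. Undirected MC has an $O(\log (tw(G)+1))$-approximation algorithm [18], and undirected Steiner Forest has a PTAS when $tw(G)$ is bounded [4]. For directed MC, constant ratios are known for series-parallel graphs and for bounded pathwidth [30], whereas the bounds available for directed cuts in graphs of larger treewidth grow with $n$ [1, 27]. DSF has a polylogarithmic approximation in planar digraphs [9]. In graphs of bounded treewidth, survivable network design has been studied in rooted and group versions [8].

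On the logical side, Max-Cut with arbitrary pair weights has a $1/2$-approximation under an MSO constraint on a graph of bounded treewidth [24], and MSO queries with weight comparisons can be evaluated approximately [15]. Many side constraints can also be added to a general dynamic program, at a polylogarithmic or larger loss [3]. To the best of our knowledge, no published result gives a constant ratio for directed MC or for DSF for every fixed treewidth. Table 1 compares these results with ours.

| Bounded parameter | Problem | Earlier results | This paper |
|---|---|---|---|
| $tw(G+H)$ | DC($\varphi$), $d=2$ | **FPT** [2, 21] | |
| $tw(G)$ | DC($\varphi$), $\varphi$ monotone | **APX**-hard for MC [19] | ratio $O(1)$ (Sec. 4.1) |
| $tw(G)$ | GPDC($\varphi$), $\varphi$ monotone | | ratio $O(1/\epsilon)$, unsatisfied profit relaxed by $1+\epsilon$ (Sec. 4.2) |
| $tw(G)$ | directed MC | ratio $\log^{O(1)}n$ [27] | ratio $O(1)$ (Sec. 4.3) |
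| $tw(G)$ | DSF | | ratio $O(1)$, but **NP**-hard within $tw(G)^{\gamma}$ for some $\gamma>0$ (Sec. 4.3 and 5.2) |
| $tw(G)\leq 2$ | directed PMC | **NP**-hard [5] | no ratio $n^{1/(\log\log n)^{c}}$ under ETH (Sec. 5.1) |

Table 1: Demand problems in graphs of bounded treewidth. The hidden constants depend on $\varphi$ and $tw(G)$.

The main result rests on an amplification theorem (Theorem 8). Given any random set $X$, there is a random set $X^*$ that *always* satisfies *every* tuple satisfied by $X$ with probability at least $\delta$, and that contains each element with only $O(1/\delta)$ times its probability in $X$. Taking a union of independent samples would lose an additional factor $\log|S|$.

The proof has two steps. The first one rounds a random run of a tree automaton by using a uniform point of a simplex. The resulting law is that of an Archimedean copula [26], and uniform points of a simplex have been used in other rounding schemes [20]. The second step reduces the conditions carried by all paths of a tree to a bounded number of conditions per node. Its induction on ranks is modelled on the factorization forests of Simon [31] and on their version for trees by Colcombet [11]. Our linear program conditions on the root paths of a shallow decomposition, an idea of Gupta, Talwar and Witmer [22]. The device of reducing the depth in order to shrink such a program appears in [3, 10].

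We close this section with the notion of treewidth. A *tree decomposition* of a graph assigns a bag of vertices to each node of a tree, so that the two ends of every edge share a bag, and the bags containing any given vertex form a nonempty subtree. Its width is the largest size of a bag minus one, and $tw(G)$ is the least possible width. Orientations are ignored. If $tw(G)\leq k$, then a rooted binary decomposition of width at most $3k+2$ and depth $O(\log n)$ can be found in FPT time, and the constant in the depth does not depend on $k$ [6, 7]. Logarithms are in base 2.

## 2. Automata for DC($\varphi$) with bounded $tw(G)$

In Sections 2 to 4, we fix a monotone formula $\varphi$ and a graph $G$ with $tw(G)\leq k$. A *constant* is a computable function of $\varphi$ and $k$, and *FPT time* is a constant times a polynomial of fixed degree in the input size. First, in Section 2.1, we replace $\varphi$ by an automaton on a shallow tree. Second, in Section 2.2, we split each demand into a bounded number of simple events. Third, in Section 2.3, we describe sets of elements as runs.

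### 2.1. From the formula to a shallow tree

We use the standard translation of MSO formulas into deterministic bottom-up tree automata [2, 12, 17]. It is applied to a decomposition of logarithmic depth of the incidence graph of $G$, each element being read at the topmost bag that contains it. In FPT time, it provides:

- a set $Q$ of $q\geq 2$ states, some of which are accepting, where $q$ is a constant;
- a rooted binary tree $T$ of depth at most $c_0\log n$, where $c_0$ is an absolute constant;
- a partition $(Z_t)_{t\in T}$ of $U$ into possibly empty sets of constant size;
- a total transition function $g_t$ for each node $t$.

For $X\subseteq U$ and $s\in U^d$, the state of $t$ is obtained by applying $g_t$ to the set $X\cap Z_t$, to the *marks* $\{(i,s_i): s_i\in Z_t\}$, and to the states of the children of $t$. The set $X$ satisfies $s$ if and only if the state of the root is accepting.

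We cut $T$ into layers of $\lceil q\log q\rceil$ consecutive levels, and contract each connected component of a layer into one node, composing the transition functions. We keep the same notation for the result. The set $Q$ is unchanged, and each node still has a constant number of children and of elements. Moreover, $|T|=n^{O(1)}$ and

$$(q^q)^{\mathrm{depth}(T)}\leq n^{c_0}.\tag{1}$$

We write $a\preceq b$ if $a$ is an ancestor of $b$ or $a=b$, and we let $U_a=\bigcup_{a\preceq t}Z_t$.

### 2.2. Node events, links and patterns

Let $\sigma_t(X)$ be the state of $t$ when the automaton reads $X$ with no marks at all. The *configuration* of $X$ at $t$ is

$$\kappa_t(X)=\big(X\cap Z_t,\ (\sigma_c(X))_{c\text{ child of }t}\big).$$

Let $\mathcal K_t$ be the set of all pairs formed by a subset of $Z_t$ and a choice of one state per child. Its size is at most a constant $K$.

For $\kappa\in\mathcal K_t$ and a child $c$ of $t$, we define $f_{\kappa,c}:Q\to Q$ as follows. To obtain $f_{\kappa,c}(\beta)$, replace the state of $c$ in $\kappa$ by $\beta$, and apply $g_t$ without marks. For a downward path $a=t_0,t_1,\dots,t_m=b$, let

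$$F^X_{a,b}=f_{\kappa_{t_0}(X),t_1}\circ\dots\circ f_{\kappa_{t_{m-1}}(X),t_m},$$

which is the identity if $a=b$. This function maps the state of $b$ to the state of $a$ whenever $U_a\setminus U_b$ carries no mark. It depends only on $X\cap(U_a\setminus U_b)$.

An *event* is a family of subsets of $U$ of one of the following two kinds:

- a *node event* $\{X:\kappa_t(X)\in\Gamma\}$, where $\Gamma\subseteq\mathcal K_t$;
- a *link* $(a,\alpha,b,\beta)=\{X:F^X_{a,b}(\beta)=\alpha\}$, where $a\preceq b$ and $\alpha,\beta\in Q$.

A set $X^*$ *supports* an event if some subset of $X^*$ belongs to this event.

**Lemma 1.** *Links have the following properties.*

1. *A set that supports $(a,\alpha,c,\gamma)$ and $(c,\gamma,b,\beta)$ also supports $(a,\alpha,b,\beta)$.*
2. *Suppose that $(a,\alpha,b,\beta)$ has probability at least $\eta$ under some distribution, and let $a=c_0\preceq c_1\preceq\dots\preceq c_{m+1}=b$. Then there are states $\alpha=\gamma_0,\gamma_1,\dots,\gamma_{m+1}=\beta$ such that each link $(c_i,\gamma_i,c_{i+1},\gamma_{i+1})$ has probability at least $\eta/q^m$.*

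*Proof.* 1. Restrict the two witnessing subsets to the disjoint sets $U_a\setminus U_c$ and $U_c\setminus U_b$, and take their union.

2. For $X$ in the link, the vector $(F^X_{c_i,b}(\beta))_{1\leq i\leq m}$ takes at most $q^m$ values. Choose the most probable one. □

We refer to the second property as *splitting* the link at $c_1,\dots,c_m$. Let $M=q^{4d}$.

**Lemma 2.** *For each $s\in U^d$, we can compute in FPT time at most $M$ sets of at most $4d$ events, called the patterns of $s$, such that:*

1. *if $X$ satisfies $s$, then $X$ belongs to all the events of some pattern;*
2. *if $X^*$ supports all the events of some pattern, then $X^*$ satisfies $s$.*

*Proof.* Let $\Lambda$ consist of the root, of the nodes that carry a mark of $s$, and of their pairwise lowest common ancestors. This set is closed under lowest common ancestors, and $|\Lambda|\leq 2d$.

For a non-root node $b\in\Lambda$, let $t$ be its nearest proper ancestor in $\Lambda$, and let $b^+$ be the child of $t$ with $b^+\preceq b$. By the closure of $\Lambda$, every node of $\Lambda$ in the subtree of $b^+$ lies in the subtree of $b$. Hence the nodes $b^+$ are distinct, and $U_{b^+}\setminus U_b$ carries no mark. We call a child of a node of $\Lambda$ *free* if it is not of the form $b^+$. The subtree of a free child carries no mark.

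A pattern is specified by a state $\beta_b$ for each $b\in\Lambda$, accepting if $b$ is the root, and by a state $\alpha_b$ for each non-root $b\in\Lambda$. It consists of:

- the link $(b^+,\alpha_b,b,\beta_b)$, for each non-root $b\in\Lambda$;
- for each $t\in\Lambda$, the node event stating that $g_t$, with the marks of $s$, returns $\beta_t$ on $\kappa_t(X)$ once the state of each child $b^+$ has been replaced by $\alpha_b$.

The first property follows by taking the states computed on $(X,s)$.

For the second one, the link of $b$ depends only on $U_{b^+}\setminus U_b$. The node event of $t$ depends only on the union of $Z_t$ and of the sets $U_c$, for the free children $c$ of $t$. These regions partition $U$. For each event, take a witnessing subset of $X^*$ and restrict it to the region of the event. The union $Y\subseteq X^*$ of these restrictions belongs to all the events. By a bottom-up induction, the state of each $t\in\Lambda$ on $(Y,s)$ is $\beta_t$. Hence $Y$ satisfies $s$, and so does $X^*$ by monotonicity. □

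### 2.3. Runs and registers

A *system* on $T$ consists of a finite set $\Omega_t$ for each node $t$ and, for each node $c$ with parent $t$, of two maps $\lambda_c:\Omega_t\to I_c$ and $\rho_c:\Omega_c\to I_c$ into a common finite set. A *run* chooses $\omega_t\in\Omega_t$ for every $t$, so that $\lambda_c(\omega_t)=\rho_c(\omega_c)$ on every edge. A *fractional run* chooses a probability distribution $x_t$ on every $\Omega_t$, so that on every edge

$$x_t(\lambda_c^{-1}(i))=x_c(\rho_c^{-1}(i))\quad\text{for all }i\in I_c.\tag{2}$$

The next lemma is the usual gluing of distributions along a tree.

**Lemma 3.** *Every fractional run is the family of marginals of a random run.*

*Proof.* Sample the root from its distribution. Then, going down, sample $\omega_c$ from $x_c$ conditioned on $\rho_c(\omega_c)=\lambda_c(\omega_t)$. By (2) and induction, this is well defined and $\omega_c$ has law $x_c$. □

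A *register* is a piece of information computed from the root downwards. It is given by finite sets $\mathcal V_t$, a singleton at the root, and by update maps $u_c:\mathcal V_t\times Q^Q\to\mathcal V_c$. Its values on $X$ are defined by $v_c(X)=u_c(v_t(X),f_{\kappa_t(X),c})$.

The *system of the register* has $\Omega_t=\mathcal V_t\times\mathcal K_t$ and $I_c=\mathcal V_c\times Q$, with

$$\lambda_c(v,\kappa)=\big(u_c(v,f_{\kappa,c}),\ \text{the state of $c$ in }\kappa\big),\qquad \rho_c(v',\kappa')=\big(v',\ g_c(\kappa')\big),$$

where $g_c$ is applied without marks. The runs of this system are exactly the families $(v_t(X),\kappa_t(X))_{t\in T}$ for $X\subseteq U$. Indeed, given a run, let $X$ be the union of the subsets of the $Z_t$ that it lists. A bottom-up induction shows that its configurations are those of $X$, and a top-down induction then shows the same for its register values.

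The *history* is the register that stores the whole sequence of functions read since the root. By (1), it has at most $n^{c_0}$ values at each node. The value of any register at $t$ is a function of the history at $t$. So is the membership of $X$ in any link whose lower end is $t$.

## 3. Amplification with bounded $tw(G)$

We now fix a distribution $\mu$ on the subsets of $U$, and $X$ denotes a sample from $\mu$. The probability of an event always refers to $\mu$. Our goal is a cheap set that supports all the events of probability at least $\delta$.

In Section 3.1, we round a fractional run so as to meet every likely subset of every $\Omega_t$. In Section 3.2, we apply this rounding to requirements that we call fans. In Section 3.3, we show that a bounded number of fans per node accounts for all the likely links. We conclude in Section 3.4.

### 3.1. Rounding a fractional run

A *bundle* of a system is a family of sets $A_t\subseteq\Omega_t$ such that $\lambda_c(A_t)=\rho_c(A_c)$ on every edge. Each member of each $A_t$ extends to a run that stays inside the bundle. To see this, move away from $t$ one edge at a time, and use the equality on that edge to choose the next member.

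**Lemma 4.** *Let $x$ be a fractional run of a system with $|\Omega_t|\leq N$ for all $t$, and let $0<\eta\leq 1$. There is a random bundle such that, for every node $t$ and every $\Gamma\subseteq\Omega_t$,*

$$\Pr[A_t\cap\Gamma=\emptyset]=\max\Big(0,\,1-\frac{x_t(\Gamma)}{\eta}\Big)^N.\tag{3}$$

*In particular, $A_t$ meets $\Gamma$ with probability at most $Nx_t(\Gamma)/\eta$, and it always does if $x_t(\Gamma)\geq\eta$.*

*Proof.* We first define the law of $A_t$ at a single node. Let $\theta$ be uniform in the simplex $\{\theta\in\mathbb{R}_{\geq 0}^N:\sum_i\theta_i\leq\eta\}$. Assign distinct coordinates to the members of $\Omega_t$, and let

$$A_t=\{\omega\in\Omega_t:\theta_\omega<x_t(\omega)\}.$$

The set $A_t$ avoids $\Gamma$ if and only if $\theta_\omega\geq x_t(\omega)$ for all $\omega\in\Gamma$. This region has volume zero if $x_t(\Gamma)\geq\eta$. Otherwise, it is a translate of the simplex scaled by $1-x_t(\Gamma)/\eta$. This proves (3).

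Now let $c$ be a child of $t$, and let $J\subseteq I_c$. By (2), we have $x_t(\lambda_c^{-1}(J))=x_c(\rho_c^{-1}(J))$. By (3), the random sets $\lambda_c(A_t)$ and $\rho_c(A_c)$ therefore avoid $J$ with the same probability. By inclusion–exclusion, the avoidance probabilities determine the law of a random subset of a finite set. Hence $\lambda_c(A_t)$ and $\rho_c(A_c)$ have the same law.

The laws of the $A_t$ thus form a fractional run of the system whose sets are the $2^{\Omega_t}$ and whose maps take images under $\lambda_c$ and $\rho_c$. The runs of this system are the bundles, so Lemma 3 gives the required random bundle. The last claim follows from (3) and Bernoulli's inequality. □

### 3.2. Serving fans

A *fan* is a pair $(D,J)$, where the *domain* $D$ is a connected set of nodes of $T$, and $J\subseteq D\times Q$ is a set of *sources*. For $(b,\beta)\in D\times Q$, an *entry link* of $(b,\beta)$ is a link $(a,\gamma,b,\beta)$ with $(a,\gamma)\in J$.

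Given a family $\mathcal F$ of fans and a threshold $0<\eta\leq 1$, we say that $X^*$ *serves* $\mathcal F$ at threshold $\eta$ if:

- $X^*$ supports every node event of probability at least $\eta$;
- for every fan $(D,J)\in\mathcal F$ and every $(b,\beta)\in D\times Q$ having an entry link of probability at least $\eta$, the set $X^*$ supports some entry link of $(b,\beta)$.

The supported entry link need not be the likely one.

**Lemma 5.** *Suppose that each node lies in the domains of at most $m$ fans of $\mathcal F$, and let $N=K2^{qm}$. There is a random set $X^*$ that always serves $\mathcal F$ at threshold $\eta$, and such that $\Pr[e\in X^*]\leq (N/\eta)\Pr[e\in X]$ for every $e\in U$.*

*Proof.* For a fan $(D,J)$ and a node $t\in D$, let $\Phi_t(X)$ be the set of states $\beta$ such that $X$ belongs to an entry link of $(t,\beta)$. If $c$ and its parent $t$ both lie in $D$, then

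$$\Phi_c(X)=f_{\kappa_t(X),c}^{-1}\big(\Phi_t(X)\big)\cup\{\gamma:(c,\gamma)\in J\}.$$

At the top node of $D$, only the second term is present. Hence the sets $\Phi_t$, for all the fans whose domain contains $t$, form a register with at most $2^{qm}$ values per node. Its system has $|\Omega_t|\leq N$, and the marginals of $\mu$ form a fractional run $x$ of it.

Take the bundle given by Lemma 4, and let $X^*$ consist of all the elements listed in some member of some $A_t$. For $e\in Z_t$, the members of $\Omega_t$ that list $e$ have total mass $\Pr[e\in X]$. This gives the bound on $\Pr[e\in X^*]$.

Let $\Gamma\subseteq\Omega_t$ satisfy $x_t(\Gamma)\geq\eta$. Then $A_t$ contains a member of $\Gamma$, which extends to a run inside the bundle. This is the run of some set $Y$, and $Y\subseteq X^*$. We apply this observation to the sets $\Gamma$ that define node events, and to those defined by a condition $\beta\in\Phi_b$. It shows that $X^*$ serves $\mathcal F$. □

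### 3.3. From links to fans

A link can be enforced by a fan with a single source, but a node would then lie in fans of all its ancestors. To avoid this, we use a finiteness property of relations.

For $R,R'\subseteq Q\times Q$ and $A\subseteq Q$, let

$$AR=\{\beta:\exists\alpha\in A,\ (\alpha,\beta)\in R\},\qquad RR'=\{(\alpha,\beta):\exists\gamma,\ (\alpha,\gamma)\in R,\ (\gamma,\beta)\in R'\}.$$

Let $\mathrm{Im}(R)=\{AR:A\subseteq Q\}$. The *rank* of $R$ is $|\mathrm{Im}(R)|$, which lies between $1$ and $2^q$. We have $\mathrm{Im}(RR')\subseteq\mathrm{Im}(R')$, and the rank of a product is at most the rank of each factor.

**Lemma 6.** *Let $R_1,\dots,R_j$ be relations of rank at most $r$, let $\Pi_i=R_1\cdots R_i$, and suppose that $\Pi_j$ has rank $r$. Let $L_1,\dots,L_{j-1}$ be arbitrary relations, and let $W=\Pi_j\cup\bigcup_{1\leq i<j}\Pi_iL_iR_j$.*

1. *If $W\neq\Pi_j$, then $W$ has rank less than $r$.*
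2. *If $W=\Pi_j$, then $R_iL_iR_j\subseteq R_iR_{i+1}\cdots R_j$ for $1\leq i<j$.*

*Proof.* There is nothing to prove if $j=1$, so let $j\geq 2$. Since $\Pi_j$ has rank $r$, all the $R_i$ and all the $\Pi_i$ have rank exactly $r$.

1. We have $\Pi_j=R_1Y$ and $W=R_1Y'$, where

$$Y=R_2\cdots R_j,\qquad Y'=Y\cup\bigcup_{1\leq i<j}R_2\cdots R_iL_iR_j,$$

an empty product being the identity. Both $Y$ and $Y'$ have $R_j$ as a right factor. Hence $A\mapsto AY$ and $A\mapsto AY'$ send $\mathrm{Im}(R_1)$ into $\mathrm{Im}(R_j)$. Their ranges are $\mathrm{Im}(\Pi_j)$ and $\mathrm{Im}(W)$, so $W$ has rank at most $r$.

If this rank is $r$, then both maps are bijections onto $\mathrm{Im}(R_j)$, and thus

$$\sum_{A\in\mathrm{Im}(R_1)}|AY|=\sum_{A\in\mathrm{Im}(R_1)}|AY'|.$$

As $AY\subseteq AY'$, we get $AY=AY'$ for every $A\in\mathrm{Im}(R_1)$. Taking $A=\{\alpha\}R_1$ for each $\alpha\in Q$ gives $W=\Pi_j$.

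2. The families $\mathrm{Im}(\Pi_i)\subseteq\mathrm{Im}(R_i)$ have the same size, so they are equal. Hence, for each $\alpha$, there is a set $A$ with $\{\alpha\}R_i=A\Pi_i$. Then

$$\{\alpha\}R_iL_iR_j=A\Pi_iL_iR_j\subseteq AW=A\Pi_j=\{\alpha\}R_iR_{i+1}\cdots R_j.\qquad\square$$

Informally, a long connection is either implied by short ones, or adding it lowers the rank. The rank can only be lowered a bounded number of times.

**Lemma 7.** *Let $0<\delta\leq 1$ and $\eta_0=\delta\,q^{-4\cdot 2^q}$. There is a family $\mathcal F$ of fans, with each node in at most $q2^{q+1}$ domains, such that every set serving $\mathcal F$ at threshold $\eta_0$ supports every link of probability at least $\delta$. Given the probabilities of all links, $\mathcal F$ can be computed in FPT time.*

*Proof.* For $0\leq\ell\leq 2^q$, let $\eta_\ell=q^{4\ell}\eta_0$, so that $\eta_{2^q}=\delta$. Let $L_\ell(a,b)$ be the set of pairs $(\alpha,\beta)$ such that the link $(a,\alpha,b,\beta)$ has probability at least $\eta_\ell$. A set *supports a relation* between $a$ and $b$ if it supports the links of all its pairs. By Lemma 1, products of supported relations along a path are supported. Serving always refers to the threshold $\eta_0$.

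A *block* with top $a$ is a connected set $B$ of nodes with top node $a$, in which some leaves of $B$ other than $a$ are declared to be *exits*. Every node of $B$ that is not an exit must have all its children in $B$.

By induction on $\ell$, we define for every node $a$ a block $B_\ell(a)$ with top $a$, a relation $R_\ell(a,b)$ for each of its exits $b$, and a family of fans $\mathcal F_\ell(a)$. They will have the following properties.

- **(B1)** For each exit $b$, the relation $R_\ell(a,b)$ contains $L_\ell(a,b)$ and has rank at most $2^q-\ell$.
- **(B2)** A set serving $\mathcal F_\ell(a)$ supports $R_\ell(a,b)$ between $a$ and $b$, for each exit $b$.
- **(B3)** A set serving $\mathcal F_\ell(a)$ supports every link of probability at least $\eta_\ell$ with both ends in $B_\ell(a)$.

*Level $0$.* The block $B_0(a)$ consists of $a$ and of its children, which are the exits. We let $R_0(a,b)=L_0(a,b)$ and $\mathcal F_0(a)=\emptyset$. A link between $a$ and one of its children is a node event at $a$. A link of positive probability whose two ends coincide contains every set. The three properties follow.

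*From level $\ell$ to level $\ell+1$.* Let $r=2^q-\ell$. We grow $B_{\ell+1}(a)$ downwards by means of *checkpoints*, some of which are *open*. The node $a$ is an open checkpoint. For each open checkpoint $t$, we add $B_\ell(t)$ to the block, and the exits of $B_\ell(t)$ become checkpoints.

Consider a new checkpoint $a_j$, and let $a=a_0,a_1,\dots,a_j$ be the checkpoints on the path from $a$ to it. For $1\leq i\leq j$, let $R_i=R_\ell(a_{i-1},a_i)$ and $\Pi_i=R_1\cdots R_i$. Let

$$W_j=\Pi_j\cup\bigcup_{1\leq i<j}\Pi_i\,L_\ell(a_i,a_{j-1})\,R_j.$$

There are three cases.

- (a) If $\Pi_j$ has rank less than $r$, then $a_j$ is an exit, and $R_{\ell+1}(a,a_j)=\Pi_j$.
- (b) If $\Pi_j$ has rank $r$ and $W_j\neq\Pi_j$, then $a_j$ is an exit, and $R_{\ell+1}(a,a_j)=W_j$.
- (c) If $\Pi_j$ has rank $r$ and $W_j=\Pi_j$, then $a_j$ is open.

This decision depends only on the path from $a$ to $a_j$, so the construction is consistent on all branches.

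The family $\mathcal F_{\ell+1}(a)$ contains $\mathcal F_\ell(t)$ for every open checkpoint $t$, together with one new fan for each $\alpha\in Q$. The fan of $\alpha$ has domain $B_{\ell+1}(a)$. Its sources are the pairs $(a_i,\gamma)$ such that $a_i\neq a$ is a checkpoint, on any branch, and $(\alpha,\gamma)\in\Pi_i$.

*Proof of (B1).* The rank is less than $r$, by definition in case (a) and by Lemma 6 in case (b).

For the inclusion, we first note that $W_j$ contains every pair whose link from $a$ to $a_j$ has probability at least $q^2\eta_\ell$. For $j=1$, this follows from (B1) at level $\ell$. For $j\geq 2$, splitting at $a_1$ and $a_{j-1}$ puts the pair in $R_1L_\ell(a_1,a_{j-1})R_j\subseteq W_j$. This settles case (b), and also case (a) when $j=1$, since $W_1=\Pi_1$.

In case (a) with $j\geq 2$, take a link from $a$ to $a_j$ of probability at least $\eta_{\ell+1}$, and split it at $a_{j-1}$. The pair of the upper piece lies in $W_{j-1}$, which equals $\Pi_{j-1}$ because $a_{j-1}$ is open. The pair of the lower piece lies in $R_j$. Hence the pair of the link lies in $\Pi_j$.

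*Proof of (B2).* Let $X^*$ serve $\mathcal F_{\ell+1}(a)$. By induction, it supports each $R_i$, and therefore each $\Pi_i$. It remains to treat the terms $\Pi_iL_\ell(a_i,a_{j-1})R_j$ of $W_j$.

Let $(\alpha,\beta)\in\Pi_iL_\ell(a_i,a_{j-1})$. In the fan of $\alpha$, the pair $(a_{j-1},\beta)$ has an entry link of probability at least $\eta_\ell\geq\eta_0$. Hence $X^*$ supports a link $(a_h,\gamma,a_{j-1},\beta)$ with $1\leq h\leq j-1$ and $(\alpha,\gamma)\in\Pi_h$. Since $X^*$ supports $\Pi_h$, it supports $(a,\alpha,a_{j-1},\beta)$. Multiplying by $R_j$ proves the claim.

*Proof of (B3).* Take a link of probability at least $q^4\eta_\ell$ with both ends in $B_{\ell+1}(a)$. The blocks $B_\ell(t)$ of the open checkpoints partition the edges of $B_{\ell+1}(a)$, and a downward path passes from one of them to another only at an open checkpoint.

If the path of the link contains at most two open checkpoints, we split it at each of them. Every piece lies in one block of level $\ell$ and has probability at least $\eta_\ell$. It is thus supported, and so is the link.

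Otherwise, let $a_i,\dots,a_j$ be the open checkpoints on the path, with $j\geq i+2$. We split the link at $a_i$, $a_{i+1}$, $a_{j-1}$ and $a_j$, into five pieces of probability at least $\eta_\ell$. The first and the last piece each lie in one block of level $\ell$, so they are supported. By (B1) at level $\ell$, the three middle pieces compose to a pair of

$$R_{i+1}\,L_\ell(a_{i+1},a_{j-1})\,R_j.$$

Since $a_j$ is open, Lemma 6 shows that this pair belongs to $R_{i+1}R_{i+2}\cdots R_j$, which is supported between $a_i$ and $a_j$. Hence the link is supported. This completes the induction.

*The last level.* Every relation has rank at least $1$. By (B1), a block of level $2^q$ therefore has no exit, and the block of the root at this level is the whole tree. We let $\mathcal F$ be its family of fans, and (B3) gives the required property.

In the recursive construction of this block, the blocks used at any one level partition the edges of $T$ and have distinct tops. A node thus lies in at most two of them: the one containing the edge to its parent, and one of which it is the top. Each block of positive level adds $q$ fans, so each node lies in at most $2q\cdot 2^q$ domains.

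Finally, each block is built once, and each checkpoint requires a polynomial number of operations on relations. Hence the construction takes FPT time. □

### 3.4. The amplification theorem

We set

$$N=K\,2^{q^22^{q+1}},\qquad C_0=N\,q^{4\cdot 2^q},\qquad C=C_0M.$$

These constants depend only on $\varphi$ and $k$. Lemmas 5 and 7 give a random set $X^*$ that always supports every event of probability at least $\delta$, and such that

$$\Pr[e\in X^*]\leq\frac{C_0}{\delta}\Pr[e\in X]\quad\text{for every }e\in U.\tag{4}$$

Suppose now that $X$ satisfies a tuple $s$ with probability at least $\delta$. By Lemma 2, all the events of some pattern of $s$ have probability at least $\delta/M$, and any set that supports them satisfies $s$. Applying (4) with $\delta/M$ in place of $\delta$, we obtain:

**Theorem 8.** *Let $\varphi$ be monotone, let $tw(G)\leq k$, let $X$ be any random subset of $U$, and let $0<\delta\leq 1$. There is a random set $X^*\subseteq U$ such that:*

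1. *$X^*$ always satisfies every tuple $s\in U^d$ that $X$ satisfies with probability at least $\delta$;*
2. *$\Pr[e\in X^*]\leq (C/\delta)\Pr[e\in X]$ for every $e\in U$, where $C$ depends only on $\varphi$ and $k$.*

## 4. (GP)DC($\varphi$) with bounded $tw(G)$

In Section 4.1, we find a suitable distribution by linear programming, and we make the rounding deterministic. In Section 4.2, we adapt the algorithm to partial demands. In Section 4.3, we list some consequences.

### 4.1. A constant-factor approximation algorithm for DC($\varphi$)

*The linear program.* Let $x$ be a fractional run of the system of the history register. By Lemma 3, it is the family of marginals of a distribution $\mu$ on the subsets of $U$. Membership in an event $\mathcal E$ is determined by the history and the configuration at a single node. Hence the probability $x(\mathcal E)$ of $\mathcal E$ is an explicit sum of coordinates of $x$. In particular, so is the probability $x(e)$ of the node event "$e\in X$".

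We add a variable $z_{s,\pi}\geq 0$ for each $s\in S$ and each pattern $\pi$ of $s$, and we write $z_s=\sum_\pi z_{s,\pi}$. The program is

$$\begin{aligned}
\min\ &\sum_{e\in U}w(e)\,x(e)\\
\text{s.t. }\ &x\text{ is a fractional run},\\
&z_{s,\pi}\leq x(\mathcal E)&&\text{for each }s\in S,\text{ each pattern }\pi\text{ of }s,\text{ and each }\mathcal E\in\pi,\\
&z_s=1&&\text{for each }s\in S.
\end{aligned}\tag{5}$$

This is a relaxation of DC($\varphi$). Indeed, given an optimal solution, we take its run for $x$. For each $s$, we set $z_{s,\pi}=1$ for one pattern provided by Lemma 2, and $z_{s,\pi}=0$ for the others.

---

**Algorithm 1** Rounding with bounded $tw(G)$

The input is a fractional run $x$ of the history system and a threshold $0<\tau\leq 1$.

1. Let $\delta=\tau/M$. Compute the probabilities of all links, and then $\eta_0$ and $\mathcal F$ as in Lemma 7.
2. Form the system used for $\mathcal F$ in the proof of Lemma 5. Compute its fractional run $x'$ from $x$, by mapping each history to the corresponding register value.
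3. Call a set $A\subseteq\Omega_t$ *admissible* if it meets every $\Gamma\subseteq\Omega_t$ with $x'_t(\Gamma)\geq\eta_0$. Let $Z(A)\subseteq Z_t$ be the set of elements listed in at least one member of $A$.
4. Find a bundle of admissible sets that minimizes $\sum_t w(Z(A_t))$, and return $X^*=\bigcup_t Z(A_t)$.

---

Step 4 is a dynamic program. Let $h(t,A)=+\infty$ if $A$ is not admissible, and otherwise let

$$h(t,A)=w(Z(A))+\sum_{c\text{ child of }t}\min\{h(c,A'):\rho_c(A')=\lambda_c(A)\},$$

where an empty minimum is $+\infty$. The optimum is the least value of $h$ at the root.

*Proof of correctness.* The random bundle used in Lemma 5 consists of admissible sets. The minimum in Step 4 is at most the expected weight of this bundle, so (4) gives

$$w(X^*)\leq\frac{C}{\tau}\sum_{e\in U}w(e)\,x(e).\tag{6}$$

In Lemma 5, only admissibility was used to show that $X^*$ serves $\mathcal F$. By Lemma 7, the returned set therefore supports every event of probability at least $\delta$.

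If $z_s\geq\tau$, then $z_{s,\pi}\geq\tau/M=\delta$ for some pattern $\pi$. All the events of $\pi$ then have probability at least $\delta$. By Lemma 2,

$$X^*\text{ satisfies every }s\in S\text{ with }z_s\geq\tau.\tag{7}$$

*Running time.* By (1), the program has at most $Kn^{c_0}|T|+M|S|$ variables, and it can be written down and solved in FPT time. There are at most $q^2|T|^2$ links, so Steps 1 and 2 also take FPT time. In Steps 3 and 4, each node has at most $2^N$ sets $A$, where $N$ is a constant that does not depend on $\tau$.

Taking $\tau=1$, we obtain:

**Theorem 9.** *For every monotone MSO formula $\varphi$ and every $k$, DC($\varphi$) has a deterministic $C(\varphi,k)$-approximation algorithm in graphs and digraphs of treewidth at most $k$, for arbitrary demands and nonnegative weights. On an instance $\mathcal I$, it runs in time $f(\varphi,k)\,|\mathcal I|^{O(1)}$.*

### 4.2. A bicriteria algorithm for GPDC($\varphi$)

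A solution to GPDC($\varphi$) may leave a profit of $p(S)-P$ unsatisfied. We relax this allowance.

**Theorem 10.** *Let $\varphi$ be monotone, let $tw(G)\leq k$, and let $\epsilon>0$ be rational. Given an instance of GPDC($\varphi$) with optimal value $OPT$, we can compute in FPT time a set of weight at most $(1+1/\epsilon)\,C\cdot OPT$ that leaves a profit of at most $(1+\epsilon)(p(S)-P)$ unsatisfied.*

*Proof.* In (5), replace the constraints $z_s=1$ by the constraints $z_s\leq 1$ and $\sum_s p(s)z_s\geq P$. This gives a relaxation of GPDC($\varphi$). Run Algorithm 1 on an optimal solution, with $\tau=\epsilon/(1+\epsilon)$. The bound on the weight is (6).

By (7), every unsatisfied tuple has $1-z_s>1/(1+\epsilon)$. The unsatisfied profit is therefore at most

$$(1+\epsilon)\sum_{s\in S}p(s)(1-z_s)\leq(1+\epsilon)(p(S)-P).\qquad\square$$

The prize-collecting version, where we minimize the weight plus the unsatisfied profit, needs no relaxation. We require only $z_s\leq 1$, add $\sum_s p(s)(1-z_s)$ to the objective, and take $\tau=1/2$. Then (6) and (7) give the ratio $2C$.

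### 4.3. Cut and connectivity problems

Reachability using only elements of $X$, or only elements outside $X$, is expressible in MSO. So is the existence of a fixed number of disjoint paths, or of a path with at most a fixed number of edges. Requirements that vary between demands within a fixed range can be encoded by adding one labelled isolated vertex per value, used as an extra coordinate. Theorem 9 thus implies:

**Corollary 1.** *Let $k$ and $r$ be fixed. In graphs and digraphs of treewidth at most $k$, with weights on the edges or on the vertices, the following problems have polynomial-time constant-factor approximation algorithms:*

- *MC and Steiner Forest, and in particular directed MC and DSF;*
- *survivable network design, for edge- or vertex-connectivity, with requirements at most $r$;*
- *$r$-route multicut, where fewer than $r$ disjoint paths may remain for each pair;*
- *destroying all paths with at most $r$ edges, or buying one such path, for each pair.*

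The theorem also extends to some dense graphs. If $G$ has clique-width at most $k$, a clique-width expression with a bounded number of labels can be computed in FPT time [28]. Its parse tree is a labelled digraph of treewidth 1 whose leaves are the vertices of $G$, and adjacency in $G$ is MSO-definable in this tree [13]. We translate $\varphi$ to the tree, ignoring the members of $X$ that are not leaves, and apply Theorem 9.

**Corollary 2.** *Suppose that $\varphi$ is monotone, and that all its variables, including $X$ and the $y_i$, range over vertices or sets of vertices. Then DC($\varphi$) has a polynomial-time constant-factor approximation algorithm in graphs of bounded clique-width.*

## 5. Hardness of (GP)DC($\varphi$) with bounded $tw(G)$

In Section 5.1, we show that Theorem 9 does not extend to partial demands without a relaxation. In Section 5.2, we show that its ratio has to grow with the treewidth. In Section 5.3, we discuss its other hypotheses.

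### 5.1. Inapproximability of PMC with $tw(G)=2$ when $G$ is directed

Bentz and Le Bodic [5] proved that PMC is **NP**-hard in directed stars, where MC is tractable, and asked for other cases where the two problems differ. In digraphs of bounded treewidth, MC has a constant ratio, and we show that PMC is far from having one. The reduction is analogous to the one from Densest Subgraph to partial Steiner Forest in [23].

We use the following theorem of Manurangsi [25]. There is a constant $c_1>0$ such that, under the Exponential Time Hypothesis (ETH), no polynomial-time algorithm, given a graph on $\nu$ vertices and an integer $h\leq\nu$, distinguishes between these two cases:

- the graph has a clique on $h$ vertices;
- every set of $h$ vertices spans at most $\nu^{-1/(\log\log\nu)^{c_1}}\binom h2$ edges.

**Theorem 11.** *Assume ETH. There is a constant $c>0$ such that, with $\alpha=n^{1/(\log\log n)^c}$, PMC has no polynomial-time $\alpha$-approximation algorithm in acyclic digraphs of treewidth 2 with unit weights. This holds even if the algorithm only has to disconnect $P/\alpha$ pairs.*

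*Proof.* Take a graph on $\nu$ vertices, with $\nu$ large, and an integer $h\geq 2$. We may assume that the graph has at least $\binom h2$ edges.

We create two hubs $o_1$ and $o_2$, and a source $s_v$ and a sink $t_v$ for each vertex $v$. We add the *light* arcs $s_vo_1$ and $o_2t_v$. We also add a *heavy* connection from $s_v$ to $o_2$ and one from $o_1$ to $t_v$, each made of $\nu^3$ internally disjoint paths of two arcs. This digraph is acyclic and has $n=\Theta(\nu^4)$ elements. Its underlying graph arises from $K_{2,2\nu}$ by duplicating and subdividing edges, so it has treewidth 2.

Each edge $uv$ gives the two demands $(s_u,t_v)$ and $(s_v,t_u)$. We set $P=h(h-1)$ and $c=c_1+1$.

If there is a clique on $h$ vertices, then removing its $2h$ light arcs disconnects $P$ pairs. The algorithm then returns at most $2\alpha h$ arcs that disconnect at least $P/\alpha$ pairs.

Conversely, consider any such set of arcs. Since $2\alpha h<\nu^3$, it destroys no heavy connection. Hence it disconnects $(s_u,t_v)$ only if it contains both $s_uo_1$ and $o_2t_v$. The vertices that have lost a light arc thus form a set $Y$ of size at most $2\alpha h$ that spans at least $\binom h2/\alpha$ edges.

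If $|Y|<h$, we enlarge $Y$ to size $h$. A random subset of $h$ vertices of $Y$ contains a given pair with probability at least $h(h-1)/(2\alpha h)^2\geq 1/(8\alpha^2)$. Hence some $h$ vertices span at least $\binom h2/(8\alpha^3)$ edges. For large $\nu$, we have $8\alpha^3<\nu^{1/(\log\log\nu)^{c_1}}$. Checking the output of the algorithm therefore distinguishes the two cases. □

Thus it matters that Theorem 10 relaxes the unsatisfied profit. Relaxing the satisfied profit by a constant factor would not be enough.

### 5.2. Dependence of the ratio on $tw(G)$

An instance of Label Cover consists of a bipartite graph $(V_1\cup V_2,E')$, an alphabet $\Sigma$, and a map $\pi_{uv}:\Sigma\to\Sigma$ for each edge $uv$, with $u\in V_1$ and $v\in V_2$. A labelling satisfies $uv$ if $\pi_{uv}$ maps the label of $u$ to the label of $v$.

By [16, 29], there are constants $c_2,c_3>0$ such that the following holds for every fixed $\ell\geq 1$. On instances whose maximum degree $\Delta$ and alphabet size are at most $2^{c_2\ell}$, it is **NP**-hard to distinguish the case where all edges can be satisfied from the case where at most a fraction $2^{-c_3\ell}$ can. We adapt the reduction of Dodis and Khanna [14] so that it uses few hubs.

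**Theorem 12.** *There is a constant $\gamma>0$ such that, for every sufficiently large fixed $k$, it is **NP**-hard to approximate DSF within a factor $k^\gamma$ in acyclic digraphs of treewidth at most $k$.*

*Proof.* We greedily compute a coloring $\chi$ of $E'$ with at most $2\Delta^2$ colors, in which two distinct edges get different colors whenever they share an end or are joined by an edge. We create a hub $o_{c,j}$ for each color $c$ and each $j\in\Sigma$. We then add:

- an arc $s_u\to(u,i)$ of weight $\deg(u)$, for $u\in V_1$ and $i\in\Sigma$;
- an arc $(v,j)\to t_v$ of weight $\deg(v)$, for $v\in V_2$ and $j\in\Sigma$;
- arcs $(u,i)\to o_{\chi(uv),\pi_{uv}(i)}$ and $o_{\chi(uv),j}\to(v,j)$ of weight $0$, for $uv\in E'$ and $i,j\in\Sigma$.

The demands are the pairs $(s_u,t_v)$ with $uv\in E'$. The digraph is acyclic, and removing the hubs leaves disjoint stars. Its treewidth is therefore at most $2\Delta^2|\Sigma|+1\leq 2^{3c_2\ell+2}$.

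For $uv\in E'$, the only color present at both $u$ and $v$ is $\chi(uv)$. Hence the paths from $s_u$ to $t_v$ are exactly those through $(u,i)$ and $(v,\pi_{uv}(i))$, for $i\in\Sigma$. A labelling that satisfies all edges thus gives a solution of weight $2|E'|$.

Conversely, take a solution of weight at most $2\alpha|E'|$, and let $n_v$ be the number of labels whose weighted arc is bought at $v$. The average of $n_u+n_v$ over the edges $uv$ is at most $2\alpha$. Choose a bought label at each vertex, uniformly and independently. The edge $uv$ is satisfied with probability at least $1/(n_un_v)\geq 4/(n_u+n_v)^2$. By convexity, the expected fraction of satisfied edges is at least $1/\alpha^2$.

Every ratio $\alpha<2^{c_3\ell/2}$ is therefore **NP**-hard to achieve. It remains to take the largest $\ell$ with $2^{3c_2\ell+2}\leq k$. □

### 5.3. The other hypotheses

Monotonicity cannot be dropped unless **P** = **NP**. For the condition "exactly one of $y_1,y_2,y_3$ lies in $X$", finding a feasible solution in an edgeless graph is the positive 1-in-3-SAT problem.

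Among minor-closed classes, the bound on the treewidth cannot be weakened either. Such a class of unbounded treewidth contains all planar graphs. Consider the monotone condition "$G$ is 3-colorable or $X\neq\emptyset$", with unit weights and one demand. The optimal value is $0$ exactly when $G$ is 3-colorable, so no finite ratio is possible in planar graphs unless **P** = **NP**.

## 6. Conclusion and open problems

The main results are listed below, each with a question that it leaves open.

- For monotone MSO conditions on a fixed number of terminals, bounding $tw(G)$ alone gives a constant ratio in FPT time, whatever the demands are. Our constant is very large, since it is at least doubly exponential in the number $q$ of states. For fixed $d$, can it be made polynomial in $q$?
- Directed MC and DSF have constant ratios for every fixed treewidth. Unless **P** = **NP**, the ratio for DSF must grow at least polynomially with the treewidth. Is there a ratio $tw(G)^{O(1)}$ for these two problems?
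- The partial versions have constant ratios when the unsatisfied profit is relaxed. Without a relaxation, directed PMC has no polylogarithmic ratio under ETH, even if $tw(G)=2$. For which formulas $\varphi$ does GPDC($\varphi$) have a true constant-factor approximation in graphs of bounded treewidth?

## References

[1] Shinwoo An and Arnold Filtser. Directed low diameter decomposition for structured digraphs. arXiv:2606.31560, 2026.

[2] Stefan Arnborg, Jens Lagergren, and Detlef Seese. Easy problems for tree-decomposable graphs. *Journal of Algorithms*, 12(2):308–340, 1991.

[3] Étienne Bamas, Shi Li, and Lars Rohwedder. Randomized rounding over dynamic programs. arXiv:2511.03490, 2025.

[4] MohammadHossein Bateni, MohammadTaghi Hajiaghayi, and Dániel Marx. Approximation schemes for Steiner forest on planar graphs and graphs of bounded treewidth. *Journal of the ACM*, 58(5), 2011.

[5] Cédric Bentz and Pierre Le Bodic. Complexity of the multicut problem, in its vanilla, partial and generalized versions, in graphs of bounded treewidth. *Theoretical Computer Science*, 809, 2020.

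[6] Hans L. Bodlaender. NC-algorithms for graphs with small treewidth. In *WG*, 1988.

[7] Hans L. Bodlaender. A linear-time algorithm for finding tree-decompositions of small treewidth. *SIAM Journal on Computing*, 25(6):1305–1317, 1996.

[8] Parinya Chalermsook, Syamantak Das, Guy Even, Bundit Laekhanukit, and Daniel Vaz. Survivable network design for group connectivity in low-treewidth graphs. arXiv:1802.10403, 2018.

[9] Chandra Chekuri and Rhea Jain. A polylogarithmic approximation for directed Steiner forest in planar digraphs. In *SODA*, 2025.

[10] Vincent Cohen-Addad, Tobias Mömke, and Victor Verdugo. A 2-approximation for the bounded treewidth sparsest cut problem in FPT time. In *IPCO*, 2022.

[11] Thomas Colcombet. A combinatorial theorem for trees. In *ICALP*, 2007.

[12] Bruno Courcelle. The monadic second-order logic of graphs. I. Recognizable sets of finite graphs. *Information and Computation*, 85(1):12–75, 1990.

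[13] Bruno Courcelle, Johann A. Makowsky, and Udi Rotics. Linear time solvable optimization problems on graphs of bounded clique-width. *Theory of Computing Systems*, 33(2):125–150, 2000.

[14] Yevgeniy Dodis and Sanjeev Khanna. Designing networks with bounded pairwise distance. In *STOC*, 1999.

[15] Jan Dreier, Robert Ganian, and Thekla Hamm. Approximate evaluation of quantitative second order queries. arXiv:2305.02056, 2023.

[16] Uriel Feige. A threshold of $\ln n$ for approximating set cover. *Journal of the ACM*, 45(4):634–652, 1998.

[17] Jörg Flum, Markus Frick, and Martin Grohe. Query evaluation via tree-decompositions. *Journal of the ACM*, 49(6):716–752, 2002.

[18] Tobias Friedrich, Davis Issac, Nikhil Kumar, Nadym Mallek, and Ziena Zeif. Approximate max-flow min-multicut theorem for graphs of bounded treewidth. In *STOC*, 2023. arXiv:2211.06267.

[19] Naveen Garg, Vijay V. Vazirani, and Mihalis Yannakakis. Primal-dual approximation algorithms for integral flow and multicut in trees. *Algorithmica*, 18(1):3–20, 1997.

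[20] Dongdong Ge, Simai He, Yinyu Ye, and Jiawei Zhang. Geometric rounding: a dependent randomized rounding scheme. *Journal of Combinatorial Optimization*, 22(4), 2011.

[21] Georg Gottlob and Stephanie T. Lee. A logical approach to multicut problems. *Information Processing Letters*, 103(4):136–141, 2007.

[22] Anupam Gupta, Kunal Talwar, and David Witmer. Sparsest cut on bounded treewidth graphs: algorithms and hardness results. In *STOC*, 2013.

[23] MohammadTaghi Hajiaghayi and Kamal Jain. The prize-collecting generalized Steiner tree problem via a new approach of primal-dual schema. In *SODA*, 2006.

[24] Martin Koutecký, Jon Lee, Viswanath Nagarajan, and Xiangkun Shen. Approximating max-cut under graph-MSO constraints. arXiv:1803.05718, 2018.

[25] Pasin Manurangsi. Almost-polynomial ratio ETH-hardness of approximating densest $k$-subgraph. In *STOC*, 2017.

[26] Alexander J. McNeil and Johanna Nešlehová. Multivariate Archimedean copulas, $d$-monotone functions and $\ell_1$-norm symmetric distributions. *Annals of Statistics*, 37(5B):3059–3097, 2009.

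[27] Facundo Mémoli, Anastasios Sidiropoulos, and Vijay Sridhar. Quasimetric embeddings and their applications. *Algorithmica*, 80, 2018. arXiv:1608.01396.

[28] Sang-il Oum and Paul Seymour. Approximating clique-width and branch-width. *Journal of Combinatorial Theory, Series B*, 96(4):514–528, 2006.

[29] Ran Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 27(3):763–803, 1998.

[30] Ario Salmasi, Anastasios Sidiropoulos, and Vijay Sridhar. On constant multi-commodity flow-cut gaps for directed minor-free graphs. arXiv:1711.01370, 2017.

[31] Imre Simon. Factorization forests of finite height. *Theoretical Computer Science*, 72(1):65–94, 1990.
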